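\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumptions}[theorem]{Assumptions}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dtv}{d_{\mathrm{TV}}}

\title{Optimal Gaussian Mixture Approximation for Infinite-Dimensional\\ Statistical Inverse Problems with H\"older Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

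\begin{document}
\maketitle

\begin{abstract}
Gaussian mixtures serve as proposals and as substitutes for the posterior in Bayesian inverse problems on function spaces. Lu, Jia and Meng proved that they approximate, in total variation, posteriors with a Gaussian prior and a continuous potential. They based a sequential Monte Carlo method without accept--reject step (SMC-GM) on this fact, and left the size of the approximation error open. We determine it for classes of nonnegative $\theta$-H\"older potentials, $0<\theta\le1$, and for every nondegenerate Gaussian prior $\cN(0,\cC)$ on an infinite-dimensional separable Hilbert space. As $\epsilon\to0$, the worst-case number of components needed for accuracy $\epsilon$ is
\[
\det\big(I-e^{-\tau\cC^{-1}}\big)^{-1/2},\qquad \tau=\epsilon^{2/\theta}\log(1/\epsilon),
\]
up to a constant factor in $\tau$ and a power of $\epsilon$. The upper bound uses one diagonal covariance for all components, whereas the lower bound allows arbitrary means and covariances. If the prior eigenvalues are of order $k^{-2\alpha}$, the worst-case error with $M$ components has the exact order $(\log M)^{-\alpha\theta}(\log\log M)^{-\theta/2}$. We also give an explicit potential, with any prescribed finite number of bounded derivatives, for which SMC-GM with $M$ components has error at least $M^{-1/2-o(1)}$ in a root mean square distance over smooth test functions. This holds for every fitting rule and every number of particles, and the exponent $1/2$ is attained.
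\end{abstract}

\section{Introduction}
In subsurface flow, tomography and related applications, an unknown coefficient of a partial differential equation (PDE) has to be recovered from a few noisy measurements. The Bayesian approach describes the remaining uncertainty by a posterior measure on a function space \cite{DS}. Samplers defined directly on that space, such as the preconditioned Crank--Nicolson (pCN) method \cite{CRSW} and sequential Monte Carlo (SMC) with pCN mutations \cite{BJMS}, are stable under mesh refinement. However, each of their accept--reject decisions costs a PDE solve.

Gaussian mixtures offer a way to lower this cost, since they are cheap to sample and can represent several modes. Feng and Li \cite{FL} used them as independence proposals in function space. Lu, Jia and Meng \cite{LJM} proved that, for a Gaussian prior and a continuous potential, the posterior is a total variation limit of finite Gaussian mixtures. A sufficiently accurate mixture proposal is therefore almost always accepted. Their SMC-GM method omits the accept--reject step and draws the new particles from a fitted mixture. They also compared this step with an exact mutation, using a mixture with one component per particle. In Section 4 of their paper they note that an explicit expression for the mixture approximation error is missing in infinite dimensions.

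In this paper, we ask how many components these results require. The closest earlier work falls into three groups:
\begin{itemize}
\item In a fixed finite dimension, mixtures are dense \cite{NNCM}, and smooth densities are approximated at algebraic rates \cite{KRV,NNWG}. Rates are also known for targets that are themselves continuous mixtures \cite{LB,HKDM}, with sharp lower bounds for one-dimensional location mixtures \cite{MWY}.
\item On Hilbert spaces, the existence of best Kullback--Leibler approximations is studied in \cite{PSSW}. Denseness in Wasserstein distance and the rate $M^{-1/2}$ in maximum mean discrepancy are given in \cite{LAM}. These results give no rate in total variation.
\item Logarithmic rates occur in the quantization of Gaussian measures \cite{LP} and in the approximation of Lipschitz maps under a Gaussian measure \cite{KLM,AGM}. In particular, Adcock, Griebel and Maier \cite{AGM} characterize the error of Hermite expansions and of recovery from linear samples for every covariance operator.
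\end{itemize}

Three difficulties separate our question from these results. First, one Gaussian component already has infinitely many parameters and may be degenerate, so counting parameters gives no lower bound. Second, the weights must be nonnegative. We will see that this restriction changes the rate, so the answer cannot be read off from linear approximation theory. Third, SMC-GM uses a random mixture, and its error is measured one test function at a time. A lower bound in total variation does not apply to that error.

Our contributions are the following:
\begin{enumerate}
\item For a nonnegative potential that is Lipschitz on bounded sets and has a square-integrable gradient under the posterior, we bound the number of components by an explicit determinant of the prior. The components share one covariance and belong to the family fitted in \cite{FL,LJM}.
\item For H\"older and Lipschitz classes and every nondegenerate Gaussian prior, we prove a worst-case lower bound given by the same determinant, up to a constant in its argument and a power of the accuracy. It holds for arbitrary Gaussian components and needs only one scalar observation. No such prior admits an algebraic rate on these classes.
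\item For an explicit potential of any prescribed finite smoothness, we show that the best convergence exponent of SMC-GM in the number of components is $1/2$. To retain the Monte Carlo rate $N^{-1/2}$ with $N$ particles on this example, the method needs $N^{1-o(1)}$ components.
\end{enumerate}

Section \ref{sec:main} contains the results. Subsection \ref{sub:overview} fixes the setting, Subsections \ref{sub:upper} and \ref{sub:lower} treat total variation, and Subsection \ref{sub:smc} treats SMC-GM. Section \ref{sec:examples} evaluates the bounds for typical priors and compares mixtures with signed combinations. The proofs are collected in Appendix \ref{app}.

\section{Gaussian mixture approximation and its limits}\label{sec:main}
We first construct mixtures, then show that the construction is essentially optimal, and finally turn to the random mixtures used in SMC-GM.

\subsection{Problem overview}\label{sub:overview}
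Let $\cH$ be an infinite-dimensional separable Hilbert space. The prior is $\mu_0=\cN(0,\cC)$, where $\cC$ is of trace class and has an orthonormal eigenbasis $\{\phi_k\}$ with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. We write $u_k=\langle u,\phi_k\rangle$, and $\partial_k$ for the derivative in the direction $\phi_k$. A potential $\Phi\ge0$ determines the posterior
\begin{equation}
\frac{d\mu^\Phi}{d\mu_0}(u)=\frac1Z e^{-\Phi(u)},\qquad Z=\int e^{-\Phi}\,d\mu_0 .
\end{equation}
For a forward operator $\mathcal F$, data $\boldsymbol d$ and noise variance $\sigma^2$, the potential is $\Phi(u)=\|\mathcal F(u)-\boldsymbol d\|^2/(2\sigma^2)$.

An \emph{$M$-component mixture} is a measure $Q=\sum_{i=1}^M w_i\nu_i$, where $w_i\ge0$, $\sum_iw_i=1$, and the $\nu_i$ are arbitrary Gaussian measures on $\cH$. They may be degenerate or singular with respect to the prior. We put $\dtv(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$ and $\mu(f)=\int f\,d\mu$. The quantity of interest is
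\begin{equation}
M(\mu,\epsilon)=\min\{M:\ \dtv(Q,\mu)\le\epsilon\text{ for some $M$-component mixture }Q\}.
\end{equation}
For $0<\theta\le1$ and $L>0$, let $\cK(\theta,L)$ be the class of potentials satisfying the following conditions.

\begin{assumptions}\label{ass}
(a) $\Phi\ge0$ and $\Phi(0)\le2$.

\noindent(b) $|\Phi(u)-\Phi(v)|\le L\|u-v\|^\theta$ for all $u,v\in\cH$.
\end{assumptions}

\begin{remark}\label{rem:Z}
By Jensen's inequality, $Z\ge\exp\{-2-L(\tr\cC)^{\theta/2}\}$ on $\cK(\theta,L)$. The potentials in all our lower bounds take values in $[1/2,3/2]$. Each of them therefore comes from one scalar observation, with the bounded forward operator $\mathcal F=\boldsymbol d+\sigma\sqrt{2\Phi}$, which is as regular as $\Phi$.
\end{remark}

Our results are expressed through the Ornstein--Uhlenbeck kernels
\begin{equation}
P_t(u,\cdot)=\cN\big(e^{-t\cC^{-1}}u,\ \cC(I-e^{-2t\cC^{-1}})\big),\qquad t>0,
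\end{equation}
and the determinant
\begin{equation}
\Theta(t)=\det\big(I-e^{-t\cC^{-1}}\big)^{-1/2}=\prod_{k=1}^\infty\big(1-e^{-t/\lambda_k}\big)^{-1/2}.
\end{equation}
The kernel $P_t$ is reversible for $\mu_0$, and $P_t(u,\cdot)$ is equivalent to $\mu_0$ for every $u$ by the Feldman--H\'ajek theorem \cite{Bog}. The function $\Theta$ is decreasing, and $\Theta(t)^2$ is the trace of $P_t$ on $L^2(\mu_0)$. Since $\max\{1,1/x\}\le(1-e^{-x})^{-1}\le1+1/x$, we have
\begin{equation}\label{eq:theta}
\prod_{k=1}^n(\lambda_k/t)^{1/2}\le\Theta(t)\le\exp\Big(\frac{\tr\cC}{2t}\Big)\qquad\text{for every }n.
\end{equation}

\subsection{Approximation theory of Gaussian mixtures}\label{sub:upper}
The upper bound only needs control of the mean square gradient of the potential.

\begin{theorem}\label{thm:upper}
Let $L>0$, and let $\Phi\ge0$ be Lipschitz on bounded sets with
\begin{equation}\label{eq:fisher}
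\int\sum_k(\partial_k\Phi)^2\,d\mu^\Phi\le L^2 .
\end{equation}
Then, for $0<\epsilon<1$,
\[
M(\mu^\Phi,\epsilon)\le\Big\lceil\frac{8\,\Theta(t)}{Z\epsilon^2}\Big\rceil,\qquad t=\frac{\epsilon^2\log(14/\epsilon)}{98L^2}.
\]
The mixture can be chosen with equal weights and one common covariance, diagonal in $\{\phi_k\}$. Its components are equivalent to $\mu_0$ and differ from it only in the coordinates with $\lambda_k\ge\epsilon^2/(49L^2)$.
\end{theorem}

\begin{remark}
Condition \eqref{eq:fisher} holds for $L$-Lipschitz potentials. By Fernique's theorem, it holds with some $L$ whenever the Lipschitz constant of $\Phi$ on a ball grows at most exponentially with the radius.

Simply smoothing the posterior with $P_t$ would require $t$ of order $\epsilon^2/L^2$. We gain the factor $\log(1/\epsilon)$ by running $P_t$ backwards on the low frequencies of the \emph{square root} of the density. Squaring the result gives a nonnegative mixing density. Correcting a density before smoothing it is a known device in finite dimensions \cite{KRV}, and the final discretization is the soft-covering argument that goes back to Wyner \cite{Wyn}. The proof is in \ref{app:upper}.
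\end{remark}

\subsection{Lower bounds for arbitrary Gaussian mixtures}\label{sub:lower}
The next lemma produces a perturbation of amplitude $a$ and length scale $\delta$ that no small mixture can reproduce. The base density $G$ and the tolerance $a/32$ will let us superpose infinitely many scales.

\begin{lemma}\label{lem:scale}
There is an absolute constant $a_0\in(0,1/256]$ with the following property. Let $0<a\le a_0$, $\beta\ge1$ and $\delta>0$ satisfy $\tr\cC\le\delta^2a^{-\beta}$, and put
\[
\ell=(3\beta+5)\log(1/a),\qquad R=e^{-\ell-2}\,\Theta(20\delta^2\ell).
\]
For every Borel function $G:\cH\to[3/4,5/4]$, there is a $(5/\delta)$-Lipschitz function $F:\cH\to[-1,1]$ such that
\[
M(\mu,a/200)>aR/256
\]
for every probability measure $\mu\propto W\mu_0$ with $\sup|W-G-aF|\le a/32$.
\end{lemma}

The proof is given in \ref{app:test} and \ref{app:scale}, and its idea is as follows. Since the weights are nonnegative, a component of weight about $1/M$ in a good approximation has density at most about $M$ relative to the prior, apart from a part that counts towards the error. We construct an oscillating function whose integral against every Gaussian density truncated at height $R$ is negligible.

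Theorem \ref{thm:upper} and Lemma \ref{lem:scale} lead to our main result, proved in \ref{app:main}.

\begin{theorem}\label{thm:main}
Let $0<\theta\le1$ and $L>0$, and put $\tau_\epsilon=(\epsilon/L)^{2/\theta}\log(1/\epsilon)$. There are $c,C>0$, depending only on $\theta$, and $\epsilon_0>0$, depending only on $\theta$, $L$ and $\tr\cC$, such that the following statements hold.

\noindent(a) For $0<\epsilon\le\epsilon_0$,
\begin{equation}\label{eq:main}
\epsilon^{C}\,\Theta(C\tau_\epsilon)\ \le\ \sup_{\Phi\in\cK(\theta,L)}M(\mu^\Phi,\epsilon)\ \le\ \epsilon^{-3}\,\Theta(c\tau_\epsilon).
\end{equation}
The upper bound is attained by mixtures whose components are equivalent to $\mu_0$ and share one covariance, diagonal in $\{\phi_k\}$.

\noindent(b) If $\theta<1$, a single $\Phi\in\cK(\theta,L)$ satisfies $M(\mu^\Phi,\epsilon)\ge\epsilon^C\Theta(C\tau_\epsilon)$ for all $0<\epsilon\le\epsilon_0$. If $\theta=1$, the same is true with $\tau_\epsilon$ replaced by $\tau_\epsilon\log^4(1/\epsilon)$.
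\end{theorem}

Thus, at the precision of \eqref{eq:main}, nothing is lost in the worst case by the requirement in \cite{FL,LJM} that the components share the eigenfunctions of the prior.

The theorem also describes the step that SMC-GM omits. For a mixture $Q$ equivalent to $\mu_0$, let $\operatorname{rej}(Q)$ be the rejection probability at stationarity of the independence sampler with proposal $Q$ and target $\mu^\Phi$. This sampler is the pCN-GM method of \cite{LJM} with step size one.

\begin{corollary}\label{cor}
We have $\dtv(Q,\mu^\Phi)\le\operatorname{rej}(Q)\le2\dtv(Q,\mu^\Phi)$. For every prior as above, there is a bounded Lipschitz potential such that $\epsilon^pM(\mu^\Phi,\epsilon)\to\infty$ as $\epsilon\to0$, for every $p>0$. For this potential, neither the best total variation error nor the best rejection probability decays like a negative power of $M$.
\end{corollary}

\subsection{Approximation theory of SMC-GM}\label{sub:smc}
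For random probability measures, the distances used in \cite{LJM} are
\[
d(\mu,\nu)=\sup_{|f|_\infty\le1}\sqrt{\E|\mu(f)-\nu(f)|^2},\qquad
d'(\mu,\nu)=\sup_{|f|_\infty\le1,\ \|D^2f\|_\infty\le1}\sqrt{\E|\mu(f)-\nu(f)|^2},
\]
where derivatives are measured in operator norm. Clearly $d'\le d$. The supremum is outside the expectation, so a random mixture can do much better here than in total variation.

Let $S^N\nu$ be the empirical measure of $N$ conditionally independent draws from $\nu$. The output of SMC-GM with $M$ components is $S^NQ$, where $Q$ is the random mixture fitted in the last layer. Our lower bound uses nothing else about the method. For the upper bound, we fix temperatures $h_1,\dots,h_J>0$ with $\sum_jh_j=1$ and use the fitting rule in Algorithm \ref{alg}.

\begin{algorithm}
\caption{SMC-GM with Ornstein--Uhlenbeck components}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: integers $M\le N$. Set $\mu_0^N=S^N\mu_0$.
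\FOR{$j=1,\dots,J$}
\STATE (Re-weighting) Multiply $\mu_{j-1}^N$ by $e^{-h_j\Phi}$ and normalize.
\STATE (Resampling) Draw $v_1,\dots,v_M$ independently from the result.
\STATE (Mutation) Set $Q_j=M^{-1}\sum_{i=1}^MP_{1/M}(v_i,\cdot)$ and $\mu_j^N=S^NQ_j$.
\ENDFOR
\STATE \textbf{Output}: $\mu_J^N$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:smc}
(a) For an integer $r\ge1$, let
\begin{equation}\label{eq:example}
\Phi_r(u)=1-\log\Big(1+e^{-\|u\|^2}\sum_{j=1}^\infty2^{-j(r+1)}\cos\big(2^j\|u\|^2\big)\Big).
\end{equation}
This potential takes values in $[1/2,3/2]$ and has bounded derivatives up to order $r$. For every $\zeta>0$, there is $c=c(\zeta,r,\cC)>0$ such that
\[
d'(S^NQ,\mu^{\Phi_r})\ge d'(Q,\mu^{\Phi_r})\ge c\,M^{-1/2-\zeta}
\]
for all $M,N\ge1$ and every random $M$-component mixture $Q$.

\noindent(b) If $\Phi\ge0$ is $L$-Lipschitz, the output of Algorithm \ref{alg} satisfies
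\[
d(\mu_J^N,\mu^\Phi)\le\frac{2^{J+2}(1+L)}{Z\sqrt M}.
\]
\end{theorem}

\begin{remark}
The mixture in the proof of the comparison theorem of \cite[Subsection 2.4]{LJM} has $N$ components. By part (a), on the example \eqref{eq:example} no fitting rule with $O(N^{1-\eta})$ components, $\eta>0$, retains the error $O(N^{-1/2})$, even in the weaker distance $d'$. With a bounded number of components, the error does not tend to zero as $N\to\infty$.

Part (b) shows that the exponent is correct. It follows the usual analysis of regularized particle filters \cite{LO}, with a kernel close in spirit to the shrinkage kernel of \cite{LW}. Both parts are proved in \ref{app:smc}.
\end{remark}

\section{Examples}\label{sec:examples}
We now evaluate \eqref{eq:main}. Write $M^*(\epsilon)$ for the supremum in \eqref{eq:main}, and let
\[
\mathcal E_M=\sup_{\Phi\in\cK(\theta,L)}\ \inf_Q\ \dtv(Q,\mu^\Phi),
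\]
where $Q$ ranges over the $M$-component mixtures. Constants in this section may depend on $\theta$, $L$ and $\cC$.

\subsection{Algebraically decaying eigenvalues}
Suppose that $\lambda_k\asymp k^{-2\alpha}$ with $\alpha>1/2$. Comparison with the finite integral $-\int_0^\infty\log(1-e^{-x^{2\alpha}})\,dx$ gives $\log\Theta(t)\asymp t^{-1/(2\alpha)}$ as $t\to0$. The powers of $\epsilon$ in \eqref{eq:main} are then negligible, and we obtain
\begin{equation}\label{eq:poly}
\log M^*(\epsilon)\asymp\epsilon^{-1/(\alpha\theta)}\big(\log(1/\epsilon)\big)^{-1/(2\alpha)},\qquad
\mathcal E_M\asymp(\log M)^{-\alpha\theta}(\log\log M)^{-\theta/2}.
\end{equation}
For $\theta<1$, one fixed posterior has this order of error for all large $M$. Table \ref{tab} lists the results for the two priors used in the experiments of \cite{LJM}, with $\cH=L^2$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
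\begin{tabular}{c|ccc}
\hline
Prior covariance&$\alpha$&$\log M^*(\epsilon)$&$\mathcal E_M$\\
\hline
$(I-0.01\Delta)^{-2}$ on $(0,1)$&$2$&$\epsilon^{-1/2}(\log(1/\epsilon))^{-1/4}$&$(\log M)^{-2}(\log\log M)^{-1/2}$\\
$(I-\Delta)^{-2}$ on $(0,1)^2$&$1$&$\epsilon^{-1}(\log(1/\epsilon))^{-1/2}$&$(\log M)^{-1}(\log\log M)^{-1/2}$\\
\hline
\end{tabular}
\caption{Exact worst-case orders for Lipschitz potentials.}\label{tab}
\end{table}

\subsection{Exponentially decaying eigenvalues}
Suppose that $\lambda_k\asymp e^{-\chi k}$ with $\chi>0$. Summing $\frac12(\log(1/t)-\chi k)_+$ over $k$ gives $\log\Theta(t)=(4\chi)^{-1}\log^2(1/t)+O(\log(1/t))$. The two sides of \eqref{eq:main} now have the same leading term, so that
\[
\log M^*(\epsilon)=\frac{1+o(1)}{\chi\theta^2}\,\log^2(1/\epsilon).
\]

\subsection{Signed weights}
The rate \eqref{eq:poly} is caused by the nonnegativity of the weights. The following observation, proved in \ref{app:signed}, transfers the Hermite truncation studied in \cite{AGM} to translates of the prior.

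\begin{proposition}\label{prop:signed}
Let $\lambda_k\asymp k^{-2\alpha}$ with $\alpha>1/2$. For every $\Phi\in\cK(\theta,L)$ and $M\ge2$, there is a real linear combination $\nu$ of at most $M$ translates of $\mu_0$ such that
\[
\sup_A|\nu(A)-\mu^\Phi(A)|\le C(\log M)^{-(\alpha+1/2)\theta}.
\]
\end{proposition}

Signed weights thus improve the exponent of $\log M$ by at least $\theta/2$. In particular, no argument that also applies to signed combinations can prove \eqref{eq:poly}.

\section{Discussion}
For H\"older potentials, the cost of the denseness theorem of \cite{LJM} is governed by the determinant $\Theta$. It grows faster than any power of $1/\epsilon$ for every prior considered here, and free covariances do not remove it. In the distances used for SMC the cost is far smaller. Even there, the example \eqref{eq:example} requires almost as many components as particles.

Our lower bounds concern constructed forward operators, at a fixed noise level and as the accuracy tends to zero. They do not assert that the Darcy posterior is this hard, and they do not conflict with good performance at moderate accuracy. We have not determined the leading constant in \eqref{eq:poly}, the exact order in total variation for potentials smoother than Lipschitz, or the subpolynomial factor in Theorem \ref{thm:smc}.

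\appendix
\section{Details of the main text}\label{app}

\subsection{Notation and standard facts}
The norm $\|\cdot\|_p$ is that of $L^p(\mu_0)$. In \ref{app:upper}--\ref{app:scale}, a superscript $n$ on a measure denotes its marginal on the first $n$ coordinates.

\medskip\noindent\textbf{Hermite expansions} \cite{Bog}. For finitely supported multi-indices $\gamma$, let $H_\gamma$ be the orthonormal Hermite polynomials in the variables $u_k/\sqrt{\lambda_k}$. Then $P_tH_\gamma=e^{-t\omega_\gamma}H_\gamma$, where $\omega_\gamma=\sum_k\gamma_k/\lambda_k$. Let $\psi=\sum_\gamma\psi_\gamma H_\gamma$ be bounded and Lipschitz on bounded sets, with $\partial_k\psi\in L^2(\mu_0)$ for all $k$. Integration by parts in each coordinate and Parseval's identity give
\begin{equation}\label{eq:dirichlet}
\sum_\gamma\omega_\gamma\psi_\gamma^2=\int\sum_k(\partial_k\psi)^2\,d\mu_0 .
\end{equation}
For an $L$-Lipschitz function, the integrand is at most $L^2$ almost everywhere, by Rademacher's theorem on finite-dimensional slices.

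\medskip\noindent\textbf{Concentration.} If $X$ is a $\lambda$-Lipschitz function of a standard Gaussian vector and $\E X=0$, then $\mathbb P(|X|>r)\le2e^{-r^2/(2\lambda^2)}$ \cite{BLM}. If $y$ is uniform on the unit sphere of $\R^m$ and $|x|=1$, then $\mathbb P(|x\cdot y|>r)\le2e^{-mr^2/2}$ \cite{Tko}.

\medskip\noindent\textbf{Covering numbers.} The pseudo-dimension of a class of functions $q$ is the largest $V$ for which there are points $x_i$ and levels $r_i$, $1\le i\le V$, such that $(\mathbf 1\{q(x_i)>r_i\})_i$ takes all $2^V$ values. A $V$-dimensional vector space of functions, composed with a fixed nondecreasing function, has pseudo-dimension at most $V$. Haussler \cite{Hau} proved that, for any probability measure and $0<\eta\le1$, a class of $[0,1]$-valued functions of pseudo-dimension at most $V$ contains an $\eta$-net in $L^1$ with at most $e(V+1)(2e/\eta)^V$ elements.

\subsection{Proof of Theorem \ref{thm:upper} (construction of the mixture)}\label{app:upper}
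\begin{proof}
Let $f=e^{-\Phi}/Z$ and $\psi=\sqrt f$. Then $\|\psi\|_2=1$ and $\psi\le Z^{-1/2}$. By \eqref{eq:fisher} and \eqref{eq:dirichlet}, $\sum_\gamma\omega_\gamma\psi_\gamma^2\le L^2/4$. Put $\eta=\epsilon/14$ and $E=L^2/(4\eta^2)$, so that $e^{2tE}=1/\eta$. Define
\[
b=\sum_{\omega_\gamma\le E}e^{t\omega_\gamma}\psi_\gamma H_\gamma .
\]
This is a polynomial in the first $n$ coordinates, where $n=\#\{k:\lambda_k\ge1/E\}$.

\emph{Step 1: a continuous mixture.} The function $P_tb$ is the truncation of $\psi$ to $\omega_\gamma\le E$. Hence $\|P_tb\|_2\le1$ and $\|P_tb-\psi\|_2\le\eta$. By convexity, $(e^{t\omega}-1)^2\le e^{2t\omega}-1\le\omega/(\eta E)$ for $0\le\omega\le E$. Also, $1\le\omega/(\eta E)$ for $\omega>E$. It follows that
\[
\|b\|_2^2-\|P_tb\|_2^2\le\frac{L^2}{4\eta E}=\eta,\qquad \|b-\psi\|_2^2\le\eta .
\]
Since $P_t(b^2)\ge(P_tb)^2$ pointwise and $P_t$ preserves $\mu_0$,
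\[
\|P_t(b^2)-f\|_1\le\|b\|_2^2-\|P_tb\|_2^2+\|P_tb-\psi\|_2\,\|P_tb+\psi\|_2\le3\eta .
\]
Let $g=b^2\mathbf 1\{b^2\le4/Z\}$. Where $g\ne b^2$, we have $|b|>2\psi$ and so $|b|\le2|b-\psi|$. Thus $\|b^2-g\|_1\le4\eta$ and $\|P_tg-f\|_1\le7\eta=\epsilon/2$. In particular, $z=\int g\,d\mu_0$ satisfies $|z-1|\le\epsilon/2$. The probability density $\bar g=g/z$ therefore satisfies
\begin{equation}\label{eq:gbar}
\bar g\le8/Z,\qquad \|P_t\bar g-f\|_1\le\epsilon .
\end{equation}

\emph{Step 2: discretization.} Put $\rho_k=e^{-t/\lambda_k}$. For $x,y\in\R^n$, let $p(x,y)$ be the transition density of the first $n$ coordinates under $P_t$, relative to $\mu_0^n$. It is symmetric, and Mehler's formula gives
\[
\int p(x,y)^2\mu_0^n(dx)=\prod_{k\le n}(1-\rho_k^4)^{-1/2}\exp\Big(\frac{\rho_k^2}{1+\rho_k^2}\,\frac{y_k^2}{\lambda_k}\Big).
\]
Integrating the square root and using $1+\rho_k^2\le1+\rho_k$, we obtain
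\[
\int\Big(\int p(x,y)^2\mu_0^n(dx)\Big)^{1/2}\mu_0^n(dy)=\prod_{k\le n}\Big(\frac{1+\rho_k^2}{1-\rho_k^2}\Big)^{1/4}\le\Theta(t)^{1/2}.
\]
Draw $X_1,\dots,X_M$ independently from $\bar g\mu_0^n$. Then $\E\,p(X_i,y)=P_t\bar g(y)$. Bounding the variance for each $y$ by the second moment, and using $\bar g\le8/Z$, we find
\[
\E\Big\|\frac1M\sum_{i=1}^Mp(X_i,\cdot)-P_t\bar g\Big\|_1\le\Big(\frac{8\,\Theta(t)}{ZM}\Big)^{1/2}.
\]
For the stated $M$, this is at most $\epsilon$. By \eqref{eq:gbar}, some realization of $M^{-1}\sum_ip(X_i,\cdot)$ is within $2\epsilon$ of $f$ in $L^1$, which means within $\epsilon$ in $\dtv$. Each measure $p(X_i,\cdot)\mu_0$ is Gaussian with independent coordinates. Its variances are $\lambda_k(1-\rho_k^2)$ for $k\le n$, and its remaining coordinates are those of the prior.
\end{proof}

\subsection{Two auxiliary lemmas (construction of the test function)}\label{app:test}
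Throughout this subsection, $\delta>0$ and $\ell\ge1$ satisfy $\tr\cC\le\delta^2e^\ell$. We put
\[
\tau=\delta^2\ell,\qquad s=\delta^2/50,\qquad n=\#\{k:\lambda_k\ge\delta^2\},\qquad R=e^{-\ell-2}\,\Theta(20\tau),
\]
and let $U\sim\mu_0$ and $U'\sim P_s(U,\cdot)$. We first construct a correlation kernel that is large on $(U,U')$ and negligible outside a set of very small prior mass.

\begin{lemma}\label{lem:kernel}
There are Borel functions $\varphi_1,\varphi_2,\dots$ of the first $n$ coordinates, with $\sum_i\varphi_i^2=1$, such that $K(u,v)=\sum_i\varphi_i(u)\varphi_i(v)$ satisfies

\noindent(a) $\E[1-K(U,U')]\le13/50$;

\noindent(b) $\mu_0\{v:|K(u,v)|>e^{-\ell}\}\le e^2/\Theta(20\tau)$ for every $u\in\cH$.
\end{lemma}

\begin{proof}
\emph{Step 1: splitting the determinant.} Partition $\{1,\dots,n\}$ into the sets
\[
B_0=\{k:\lambda_k\ge11\tau\},\qquad B_j=\{k\le n:j<11\tau/\lambda_k\le j+1\},\quad j\ge1.
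\]
Put
\[
\Gamma_0=-\frac12\sum_{k\in B_0}\log\big(1-e^{-20\tau/\lambda_k}\big),\qquad \Gamma=\max_{j\ge1}\frac12|B_j|e^{-4j/11}.
\]
For $k\notin B_0$, the number $x=e^{-20\tau/\lambda_k}$ is less than $1/2$, so $-\frac12\log(1-x)\le x$. Moreover, $e^{-20\ell y}\le e^{-20\ell}/y$ for $y\ge1$. Applying this with $y=\delta^2/\lambda_k$ for $k>n$, we get
\begin{equation}\label{eq:split}
\log\Theta(20\tau)\le\Gamma_0+\sum_{j\ge1}|B_j|e^{-20j/11}+e^{-20\ell}\,\frac{\tr\cC}{\delta^2}
\le\Gamma_0+\frac{2\Gamma}{e^{16/11}-1}+1\le\Gamma_0+\Gamma+1 .
\end{equation}

\emph{Step 2: large eigenvalues.} Let
\[
K_1(u,v)=\exp\Big(-\frac1{2|B_0|\delta^2}\sum_{k\in B_0}(u_k-v_k)^2\Big),
\]
with $K_1=1$ if $B_0$ is empty. Since $\E(U_k-U_k')^2=2\lambda_k(1-e^{-s/\lambda_k})\le2s$, we have $\E[1-K_1(U,U')]\le s/\delta^2$.

In the coordinates of $B_0$, the set $\{K_1(u,\cdot)>e^{-\ell}\}$ is a ball of squared radius $2|B_0|\tau$. A ball of radius $r$ in $\R^m$ has volume at most $(2\pi er^2/m)^{m/2}$. Bounding the Gaussian density by its maximum gives
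\begin{equation}\label{eq:K1}
\mu_0\{K_1(u,\cdot)>e^{-\ell}\}\le\prod_{k\in B_0}(2e\tau/\lambda_k)^{1/2}\le e^{-\Gamma_0}.
\end{equation}
The last step uses $1-e^{-20x}\ge11(1-e^{-20/11})x\ge2ex$ for $0\le x\le1/11$.

\emph{Step 3: intermediate eigenvalues.} If $\Gamma\le1$, let $K_2=1$. Otherwise, let $B_j$ attain the maximum defining $\Gamma$. Then $m=|B_j|\ge3$. The number $\lambda=\min_{k\in B_j}\lambda_k$ satisfies $\lambda\ge\delta^2$ and $\tau/\lambda\le2j/11$. Put $p=\lceil\lambda/\delta^2\rceil\le2\lambda/\delta^2$. Let $x(u)=(u_k/\sqrt{\lambda_k})_{k\in B_j}$ and $\hat x=x/|x|$, where $\hat x$ is a fixed unit vector if $x=0$. Define
\[
K_2(u,v)=\big(\hat x(u)\cdot\hat x(v)\big)^p .
\]
If $|K_2(u,v)|>e^{-\ell}$, then $|\hat x(u)\cdot\hat x(v)|>e^{-\ell/p}\ge e^{-\tau/\lambda}\ge e^{-2j/11}$. Under $\mu_0$, the vector $\hat x(v)$ is uniform on the sphere, so this event has probability at most $2e^{-\Gamma}$. In both cases, therefore,
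\begin{equation}\label{eq:K2}
\mu_0\{|K_2(u,\cdot)|>e^{-\ell}\}\le e^{1-\Gamma}.
\end{equation}

In the case $\Gamma>1$, write $x=x(U)$ and $y=x(U')$. We use $1-z^p\le p(1-z)$ for $|z|\le1$, and the Dunkl--Williams inequality $|\hat x-\hat y|\le2|x-y|/(|x|+|y|)$ for Euclidean norms \cite{DW}. They give
\[
1-K_2(U,U')\le\frac p2|\hat x-\hat y|^2\le2p\,\frac{|x-y|^2}{|x+y|^2}.
\]
The Gaussian vectors $x-y$ and $x+y$ are independent, and $\E|x-y|^2\le2sm/\lambda$. The coordinates of $x+y$ are independent and centered, with variances at least $2$, so $\E|x+y|^{-2}\le1/(2(m-2))$. Hence $\E[1-K_2(U,U')]\le6ps/\lambda\le12s/\delta^2$.

\emph{Step 4: the product.} Let $K=K_1K_2$. Each factor is an inner product of unit vectors in a separable Hilbert space. For $K_1$ this is the feature map of the Gaussian kernel, and for $K_2$ it is $\hat x^{\otimes p}$. The coordinates of the tensor product of these two maps are the $\varphi_i$. Part (a) follows from $1-K_1K_2\le(1-K_1)+(1-K_2)$. If $|K|>e^{-\ell}$, then both $K_1$ and $|K_2|$ exceed $e^{-\ell}$. These two events involve disjoint sets of coordinates of $v$, so they are independent. Now \eqref{eq:split}, \eqref{eq:K1} and \eqref{eq:K2} give (b).
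\end{proof}

The next lemma shows that bounded densities hardly correlate with a random function built from $K$. It plays a role similar to that of the level-$k$ inequalities for Boolean functions \cite{OD}.

\begin{lemma}\label{lem:test}
Let $\cD$ be a finite nonempty set of Borel functions $q:\cH\to[0,R]$ with $\int q\,d\mu_0\le1$. There is a Borel function $T:\cH\to[-1,1]$ of the first $n$ coordinates such that
\[
\int T\,P_sT\,d\mu_0\ge\frac18,\qquad \max_{q\in\cD}\Big|\int Tq\,d\mu_0\Big|\le2\sqrt{e^{-\ell}\log(16|\cD|)} .
\]
\end{lemma}

\begin{proof}
Let $\xi_1,\xi_2,\dots$ be independent standard Gaussian variables. Put $T(u)=\sin(\sum_i\xi_i\varphi_i(u))$, and $T(u)=0$ where the series diverges. For each $u$, the series converges almost surely to a standard Gaussian variable. Thus
\[
\E_\xi\,T(u)T(v)=e^{-1}\sinh K(u,v)\ge e^{-1}\big(\sinh1-(1-K(u,v))\cosh1\big).
\]
By Lemma \ref{lem:kernel}(a), the variable $Y=\int T\,P_sT\,d\mu_0$ has mean at least $e^{-1}(\sinh1-0.26\cosh1)>1/4$. Since $Y\le1$, it follows that $\mathbb P(Y\ge1/8)\ge1/7$.

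Fix $q\in\cD$. Let $g_m=\sum_{i\le m}\xi_i\varphi_i$ and $X_m=\int\sin(g_m)\,q\,d\mu_0$. The variable $X_m$ is odd in $\xi$, so it has mean zero. By Lemma \ref{lem:kernel}(b),
\begin{align*}
|\nabla_\xi X_m|^2&\le\sum_{i\ge1}\Big(\int\cos(g_m)\,\varphi_i\,q\,d\mu_0\Big)^2\\
&\le\iint|K(u,v)|\,q(u)q(v)\,\mu_0(du)\mu_0(dv)\le e^{-\ell}+\frac{e^2R}{\Theta(20\tau)}=2e^{-\ell}.
\end{align*}
By Fubini's theorem and dominated convergence, $X_m\to\int Tq\,d\mu_0$ almost surely. Gaussian concentration and Fatou's lemma give
\[
\mathbb P\Big(\Big|\int Tq\,d\mu_0\Big|>r\Big)\le2\exp(-r^2e^\ell/4).
\]
For $r=2\sqrt{e^{-\ell}\log(16|\cD|)}$, the union of these events over $\cD$ has probability at most $1/8<1/7$. Hence some realization of $T$ has both properties.
\end{proof}

\subsection{Proof of Lemma \ref{lem:scale} (lower bound at one scale)}\label{app:scale}
\begin{proof}
If $R<1$, the claim is trivial with $F=0$. Assume $R\ge1$. Since $a^{-\beta}\le e^\ell$, we may use the notation and results of \ref{app:test}. We have $n\le a^{-\beta}$, and $\log R\le a^{-\beta}$ by \eqref{eq:theta}.

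\emph{Step 1: a net of truncated Gaussian densities.} For a Gaussian measure $\nu$ on $\cH$, let $q_\nu=\min\{R,d\nu^n/d\mu_0^n\}$ if $\nu^n$ is nondegenerate, and $q_\nu=0$ otherwise. In both cases,
\begin{equation}\label{eq:decomp}
\nu^n=q_\nu\,\mu_0^n+(\nu^n-R\mu_0^n)_+ .
\end{equation}
Each nonzero $q_\nu$ has the form $\min\{R,e^\pi\}$, where $\pi$ is a polynomial of degree at most two in $n$ variables. These functions have pseudo-dimension at most $V=\binom{n+2}2\le a^{-2\beta}$. By Haussler's bound, they contain an $a^2$-net in $L^1(\mu_0)$ with at most $e(V+1)(2eR/a^2)^V$ elements.

Let $\cD$ consist of this net and the function $G/2$. Then $\log(16|\cD|)\le C_1a^{-3\beta}$ for an absolute constant $C_1$. Choose $a_0=\min\{1/256,1/(4C_1)\}$. The bound in Lemma \ref{lem:test} is then at most $2\sqrt{C_1a^5}\le a^2$. The function $T$ from that lemma therefore satisfies
\begin{equation}\label{eq:small}
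\Big|\int TG\,d\mu_0\Big|\le2a^2,\qquad \Big|\int Tq_\nu\,d\mu_0\Big|\le2a^2\quad\text{for every Gaussian measure }\nu .
\end{equation}

\emph{Step 2: the perturbation.} Let $F=P_sT$, so that $|F|\le1$. The measure $P_s(u+v,\cdot)$ is a translate of $P_s(u,\cdot)$. The squared Cameron--Martin norm of the shift is
\[
\sum_k\frac{v_k^2}{\lambda_k(e^{2s/\lambda_k}-1)}\le\frac{\|v\|^2}{2s}=\frac{25\|v\|^2}{\delta^2}.
\]
By Pinsker's inequality, twice the total variation distance between the two measures is at most this norm. Hence $F$ is $(5/\delta)$-Lipschitz.

Let $\mu\propto W\mu_0$ be as in the statement. Then $2/3\le W\le4/3$, so $\mu\le2\mu_0$. Moreover, $\int TW\,d\mu_0\ge a/8-a/32-2a^2\ge a/16$, and therefore
\begin{equation}\label{eq:muT}
\mu(T)\ge a/32 .
\end{equation}

\emph{Step 3: use of the nonnegative weights.} Let $Q=\sum_{i=1}^Mw_i\nu_i$ be a mixture, and put $\Delta=\dtv(Q,\mu)$. The components with $w_i<2/R$ have total weight at most $2M/R$. For the others, we use the inequality $\sum_i(x_i-y)_+\le(\sum_ix_i-y)_+$, valid for $x_i,y\ge0$. Applied to densities with respect to a common dominating measure, it gives
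\[
\sum_{w_i\ge2/R}w_i(\nu_i^n-R\mu_0^n)_+\le\sum_i(w_i\nu_i^n-2\mu_0^n)_+\le(Q^n-2\mu_0^n)_+\le(Q^n-\mu^n)_+ .
\]
The last measure has mass at most $\Delta$. By \eqref{eq:decomp} and \eqref{eq:small},
\[
Q(T)\le2a^2+2M/R+\Delta .
\]
On the other hand, $Q(T)\ge\mu(T)-2\Delta$. If $M\le aR/256$, then \eqref{eq:muT} yields
\[
3\Delta\ge\frac a{32}-\frac a{128}-\frac a{128}=\frac a{64}.
\]
Thus $\Delta\ge a/192>a/200$, which proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor} (number of components)}\label{app:main}
\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Upper bound.} Let $\Phi\in\cK(\theta,L)$. Put $\delta=(\epsilon/(2L))^{1/\theta}$ and $L'=L\delta^{\theta-1}=\epsilon/(2\delta)$, and define
\begin{equation}\label{eq:infconv}
\Psi(u)=\inf_{v\in\cH}\{\Phi(v)+L'\|u-v\|\}.
\end{equation}
This function is nonnegative and $L'$-Lipschitz. Since $Lr^\theta-L'r\le L\delta^\theta$ for all $r\ge0$, we have $0\le\Phi-\Psi\le\epsilon/2$. Hence the normalizing constant of $\Psi$ is at least $Z$, and $d\mu^\Phi/d\mu^\Psi\ge e^{-\epsilon/2}$. In particular, $\dtv(\mu^\Phi,\mu^\Psi)\le\epsilon/2$. Theorem \ref{thm:upper}, applied to $\Psi$ with accuracy $\epsilon/2$, gives
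\[
M(\mu^\Phi,\epsilon)\le\Big\lceil\frac{32}{Z\epsilon^2}\,\Theta\Big(\frac{\delta^2\log(28/\epsilon)}{98}\Big)\Big\rceil .
\]
By Remark \ref{rem:Z}, this is at most $\epsilon^{-3}\Theta(c\tau_\epsilon)$ for small $\epsilon$, with $c=2^{-2/\theta}/98$.

\emph{Lower bounds.} Let $\beta=3/\theta$ and $\delta(a)=(Aa/L)^{1/\theta}$, where $A=A(\theta)$ is chosen below. There is $a_1\le a_0$, depending only on $\theta$, $L$ and $\tr\cC$, such that $\tr\cC\le\delta(a)^2a^{-\beta}$ for all $a\le a_1$. Let $\epsilon\le a_1/200$. Suppose that the conclusion of Lemma \ref{lem:scale} holds for $\mu$ with $200\epsilon\le a\le12800\epsilon$ and $\delta=\delta(a)$. Then
\begin{equation}\label{eq:conclude}
M(\mu,\epsilon)>\frac{a^{3\beta+6}}{256e^2}\,\Theta\big(20(3\beta+5)\,\delta^2\log(1/a)\big)\ge\epsilon^C\,\Theta(C\tau_\epsilon),
\end{equation}
where $C$ depends only on $\theta$. In each case below, we construct $W$ with values in $[3/4,5/4]$ and take $\Phi=1-\log W$. Then $1/2\le\Phi\le3/2$, $\mu^\Phi\propto W\mu_0$, and $|\Phi(u)-\Phi(v)|\le2|W(u)-W(v)|$.

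First let $\theta=1$ and $A=20$. Apply Lemma \ref{lem:scale} with $a=200\epsilon$, $\delta=\delta(a)$ and $G=1$, and put $W=1+aF$. Then $\Phi$ has Lipschitz constant at most $10a/\delta\le L$, and \eqref{eq:conclude} proves (a).

Next let $\theta<1$. Put $a_j=64^{1-j}a_1$ and $\delta_j=\delta(a_j)$. Choose $F_1,F_2,\dots$ successively by Lemma \ref{lem:scale}, with parameters $a_j$, $\delta_j$ and base density $G_j=1+\sum_{i<j}a_iF_i$. Let $W=1+\sum_ja_jF_j$. Since $|W-G_j-a_jF_j|\le a_j/63$, the conclusion of the lemma holds for $\mu^\Phi$ at every scale $j$. For $r=\|u-v\|$,
\[
|W(u)-W(v)|\le\frac{5L}A\sum_j\delta_j^\theta\min\{1,r/\delta_j\}\le\frac{C_\theta L}A\,r^\theta .
\]
Here we split the sum at $\delta_j=r$. Both parts are geometric series because $0<\theta<1$, and $C_\theta$ depends only on $\theta$. With $A=2C_\theta$, we get $\Phi\in\cK(\theta,L)$. For every $\epsilon\le a_1/200$, some $a_j$ lies in $[200\epsilon,12800\epsilon]$. Thus \eqref{eq:conclude} proves (a) and (b).

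Finally, for (b) with $\theta=1$, repeat this superposition with $A=20$ and $\delta_j=j^2\delta(a_j)$. The Lipschitz constant of $\Phi$ is at most $\sum_j10a_j/\delta_j=(L/2)\sum_jj^{-2}\le L$. The index used for a given $\epsilon$ satisfies $j\le\log(1/\epsilon)$. Hence the argument of $\Theta$ in \eqref{eq:conclude} grows by a factor of at most $\log^4(1/\epsilon)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Write $\mu=\mu^\Phi$. The acceptance probability at stationarity is the mass of $\min\{\mu\otimes Q,Q\otimes\mu\}$. Hence $\operatorname{rej}(Q)=\dtv(\mu\otimes Q,Q\otimes\mu)$. Taking a marginal gives the lower bound, and the triangle inequality through $\mu\otimes\mu$ gives the upper bound. The remaining claims follow from Theorem \ref{thm:main}(b) with $\theta=1$ and from \eqref{eq:theta}, where $n$ is arbitrary.
\end{proof}

\subsection{Proof of Theorem \ref{thm:smc} (error of SMC-GM)}\label{app:smc}
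\begin{proof}[Proof of (a)]
For $\kappa\ge1$, let $T_\kappa(u)=\operatorname{Re}e^{-(1+\mathrm i\kappa)\|u\|^2}$. Its derivative of order $l$ is bounded by $C_l\kappa^l$. Hence $W=1+\sum_j2^{-j(r+1)}T_{2^j}$ has bounded derivatives up to order $r$, and $2/3\le W\le4/3$. This gives the stated properties of $\Phi_r$. It also shows that $\mu=\mu^{\Phi_r}\propto W\mu_0$ satisfies $\mu\le2\mu_0$. The inequality $d'(S^NQ,\mu)\ge d'(Q,\mu)$ follows by conditioning on $Q$.

Choose an integer $p\ge(r+3)/\zeta$, and put $n=4(r+1)+2p$. Constants below depend only on $r$, $p$ and $\cC$. For a finite signed measure $\nu$, define a seminorm by
\[
\|\nu\|_\kappa^2=\iint\exp\Big(-\frac\kappa2\sum_{k\le n}(u_k-v_k)^2\Big)\nu(du)\nu(dv)=\E_\xi\Big|\int e^{\mathrm i\sum_{k\le n}\xi_ku_k}\,\nu(du)\Big|^2,
\]
where $\xi\sim N(0,\kappa I_n)$.

\emph{Step 1: only concentrated components detect $T_\kappa$.} Let $\nu=\cN(m,\Sigma)$. Let $s_1\ge s_2\ge\dots\ge0$ be the eigenvalues of $\Sigma$, and let $\Sigma_n$ be the covariance matrix of the first $n$ coordinates. Then $\|\nu\|_\kappa^2=\det(I_n+2\kappa\Sigma_n)^{-1/2}\le1$.

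For a scalar $X\sim N(x,s)$ and $\operatorname{Re}z\ge0$,
\[
\big|\E e^{-zX^2}\big|=|1+2zs|^{-1/2}\exp\Big(-x^2\operatorname{Re}\frac z{1+2zs}\Big)\le|1+2zs|^{-1/2}.
\]
If also $|\operatorname{Im}z|\ge\kappa$, then $|1+2zs|\ge\max\{1,2\kappa s\}\ge(1+2\kappa s)/2$. We apply this in an eigenbasis of $\Sigma$. By the min--max principle, the $k$-th eigenvalue of $\Sigma_n$ is at most $s_k$. Therefore
\begin{equation}\label{eq:chirp}
\Big|\int e^{-z\|u\|^2}\nu(du)\Big|\le2^{n/2}\prod_{k\le n}(1+2\kappa s_k)^{-1/2}\le2^{n/2}\|\nu\|_\kappa^2 .
\end{equation}
For a mixture $Q=\sum_iw_i\nu_i$, the kernel and the weights are nonnegative, so $\|Q\|_\kappa^2\ge\sum_iw_i^2\|\nu_i\|_\kappa^2$. By \eqref{eq:chirp} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:QT}
|Q(T_\kappa)|\le2^{n/2}\sum_iw_i\|\nu_i\|_\kappa\le2^{n/2}\sqrt M\,\|Q\|_\kappa .
\end{equation}

\emph{Step 2: the posterior detects $T_\kappa$ but is not concentrated.} Let $\kappa=2^j$. The product formula for cosines writes $WT_\kappa$ as $\frac12\kappa^{-r-1}e^{-2\|u\|^2}$ plus a series of terms $\operatorname{Re}e^{-z\|u\|^2}$ with $\operatorname{Re}z\ge0$ and $|\operatorname{Im}z|\ge\kappa/2$. The coefficients of this series are nonnegative and sum to at most $4/3$. By \eqref{eq:chirp} with $\nu=\mu_0$ and with $\kappa/2$ in place of $\kappa$, its integral is $O(\kappa^{-n/2})$. Since $n/2>r+1$, for all large $j$ we have
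\begin{equation}\label{eq:post}
\mu(T_\kappa)\ge c\kappa^{-r-1},\qquad \|\mu\|_\kappa\le2\|\mu_0\|_\kappa\le C\kappa^{-n/4}.
\end{equation}

\emph{Step 3: conclusion.} Let $Q$ be random, and put $\Delta=d'(Q,\mu)$. The bound on $D^2T_\kappa$ gives $\E|Q(T_\kappa)-\mu(T_\kappa)|\le C\kappa^2\Delta$. Testing against the sine and cosine of $\sum_{k\le n}\xi_ku_k$ gives
\[
\E\|Q-\mu\|_\kappa^2\le2\Delta^2\,\E_\xi(1+|\xi|^2)^2\le C\kappa^2\Delta^2 .
\]
Combining these bounds with \eqref{eq:QT} and \eqref{eq:post}, we obtain
\[
c\kappa^{-r-1}\le C\kappa^2\Delta+C\sqrt M\,\big(\kappa^{-r-1-p/2}+\kappa\Delta\big).
\]
Take $\kappa$ to be a power of two in $[AM^{1/p},2AM^{1/p}]$, so that $\sqrt M\kappa^{-p/2}\le A^{-p/2}$. For a large constant $A$, the estimates \eqref{eq:post} apply, and the term without $\Delta$ is at most half of the left side. Hence
\[
\Delta\ge c'M^{-1/2}\kappa^{-r-3}\ge c''M^{-1/2-(r+3)/p}\ge c''M^{-1/2-\zeta}.\qedhere
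\]
\end{proof}

\begin{proof}[Proof of (b)]
Let $\mu_j$ be the posterior with potential $(h_1+\dots+h_j)\Phi$, and let $\mathsf L_j$ be the re-weighting by $e^{-h_j\Phi}$. The numbers $Z_j=\mu_{j-1}(e^{-h_j\Phi})$ satisfy $Z_j\le1$ and $\prod_jZ_j=Z$. We use the following estimates from \cite[Subsection 2.2]{LJM}, see also \cite{DS}. For random probability measures $\nu,\nu'$, a fixed Markov kernel $P$ and $\Phi\ge0$,
\[
d(S^N\nu,\nu)\le N^{-1/2},\qquad d(P\nu,P\nu')\le d(\nu,\nu'),\qquad d(\mathsf L_j\nu,\mu_j)\le2Z_j^{-1}d(\nu,\mu_{j-1}).
\]
Let $\psi^2$ be the density of $\mu_j$, and let $U\sim\mu_0$ and $U'\sim P_t(U,\cdot)$. By \eqref{eq:dirichlet},
\[
\E\big(\psi(U)-\psi(U')\big)^2=2\sum_\gamma(1-e^{-t\omega_\gamma})\psi_\gamma^2\le tL^2/2 .
\]
Reversibility and the Cauchy--Schwarz inequality give $d(P_t\mu_j,\mu_j)\le\E|\psi(U)^2-\psi(U')^2|\le L\sqrt{2t}$. Since $\mu_j^N=S^NP_{1/M}S^M\mathsf L_j\mu_{j-1}^N$ and $M\le N$, we conclude that
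\[
d(\mu_j^N,\mu_j)\le\frac{2+\sqrt2L}{\sqrt M}+\frac2{Z_j}\,d(\mu_{j-1}^N,\mu_{j-1}),\qquad d(\mu_0^N,\mu_0)\le\frac1{\sqrt M}.
\]
Iteration gives $d(\mu_J^N,\mu^\Phi)\le(2+\sqrt2L)\,2^{J+1}/(Z\sqrt M)$, which implies the claim.
\end{proof}

\subsection{Proof of Proposition \ref{prop:signed} (signed combinations)}\label{app:signed}
\begin{proof}
For small $\epsilon$, let $\delta$, $L'$ and $\Psi$ be as in \eqref{eq:infconv}. The density $f$ of $\mu^\Psi$ is bounded and $(L'/Z)$-Lipschitz. Put $E=(2Z\delta)^{-2}$ and $\Lambda=\{\gamma:\omega_\gamma\le E\}$. By \eqref{eq:dirichlet}, the truncation $f_\Lambda=\sum_{\gamma\in\Lambda}f_\gamma H_\gamma$ satisfies $\|f-f_\Lambda\|_2\le L'/(Z\sqrt E)=\epsilon$.

Up to a constant factor, $H_\gamma$ is the derivative of order $\gamma$ of $m\mapsto d\cN(m,\cC)/d\mu_0$ at $m=0$. It is therefore the limit in $L^2(\mu_0)$, as $h\to0$, of forward differences that use only the means $h\sum_k\gamma_k'\phi_k$ with $\gamma'\le\gamma$. All these $\gamma'$ belong to $\Lambda$ when $\gamma$ does. For small $h$, a linear combination of $|\Lambda|$ translates of $\mu_0$ thus approximates $\mu^\Phi$ within $2\epsilon$.

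For every $t>0$,
\[
|\Lambda|\le e^{tE}\sum_\gamma e^{-t\omega_\gamma}=e^{tE}\,\Theta(t)^2 .
\]
Choosing $t=E^{-2\alpha/(2\alpha+1)}$ and using Remark \ref{rem:Z}, we get $\log|\Lambda|\le CE^{1/(2\alpha+1)}\le C'\epsilon^{-2/(\theta(2\alpha+1))}$. Solving for $\epsilon$ proves the claim for large $M$. The remaining values of $M$ are covered by enlarging the constant.
\end{proof}

\end{document}
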